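# On the Least Possible Sample Complexity of Small Singular Modes in the HGR Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the sample noise is held fixed, a singular mode of size $\eta$ takes about $\eta^{-2}$ samples to estimate. In the Hirschfeld-Gebelein-Rényi (HGR) maximal correlation problem, one joint distribution determines both the matrix and the noise, and we determine how far the sample complexity can then fall. Consider any distribution on finite alphabets with $k$ dominant modes followed by a sufficiently small singular value $\eta$. Estimating the remaining modes within $\eta/100$ in spectral norm requires $\Omega(\min_{i\le k+1}i^2\eta^{-1/i})$ samples. This holds for the plug-in estimator in the high-confidence limit, and for every estimator in a two-point sense. For $k+1\le\frac12\ln(1/\eta)$, bidiagonal distributions attain the bound up to an absolute constant. The least complexity over all distributions and all $k$ is therefore $\Theta(\ln^2(1/\eta))$. Moreover, the least asymptotic relative variance of a singular value $\eta$ is $(1+o(1))\lambda^{-2}\ln^2(1/\eta)$, where $\lambda=0.6627\ldots$ is the Laplace limit constant.**

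## I. Introduction

Low-rank approximation discards small singular modes on the ground that they are buried in sample noise. Xu, Wang and Huang [1] quantified this principle. For a given noise covariance, they showed that modes of size $\eta$ become worth estimating at $n\asymp\eta^{-2}$ samples, and they applied this result to the canonical dependence matrix (CDM) of the HGR problem. In that application, however, the covariance is a function of the distribution being estimated. The constants in [1] can thus vary with $\eta$, which leaves open how many samples a small mode must cost. Related work gives non-asymptotic upper bounds for the dominant modes [2], [3], their error exponents [4], and limit laws for sample canonical correlations [5]. We know of no earlier lower bound in terms of $k$ and $\eta$ alone that holds at every distribution.

We prove such a bound and show that it is tight. For $k+1\le\frac12\ln(1/\eta)$, the least possible sample complexity has order
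$$(k+1)^2\,\eta^{-1/(k+1)},$$
and for no $k$ does it fall below order $\ln^2(1/\eta)$. We also find the exact leading constant for the asymptotic variance, and apply the results to the criteria of [1]. The examples use the observation of Demmel and Kahan [6] that a bidiagonal matrix determines its singular values to high relative accuracy. The main work is the converse, which shows that no distribution on any finite alphabets does better. Its proof views a singular mode as a unit flow through the support of the distribution.

## II. Preliminaries and Definitions

Let $P$ be a distribution on a finite set $\mathcal X\times\mathcal Y$ with positive marginals, and let $\hat P$ be the empirical distribution of $n$ i.i.d. samples. For a nonzero measure $M$ on this set, define
$$\mathbf B(M)(x,y)\triangleq\frac{M(x,y)}{\sqrt{M_X(x)M_Y(y)}},$$
with $0/0=0$. This matrix is invariant under scaling of $M$. Its singular values are $1=\sigma_0\ge\sigma_1\ge\cdots$, and the CDM of $P$ is $\tilde{\mathbf B}=\mathbf B(P)-\sqrt{P_X}\sqrt{P_Y}^{\,\mathrm T}$. Given $k\ge0$, the *small part* is
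$$\mathbf B_\perp(M)\triangleq\sum_{i>k}\sigma_i\mathbf u_i\mathbf v_i^{\mathrm T}.$$
We assume $\sigma_k(P)>\sigma_{k+1}(P)=\eta>0$, so that $\mathbf B_\perp(P)$ is unique. If a tie makes $\mathbf B_\perp(M)$ ambiguous, we take a choice closest to $\mathbf B_\perp(P)$ in the spectral norm $\|\cdot\|_{\mathrm s}$. The lower bounds then hold for every tie-breaking rule.

Let $n_k(P,\delta)$ be the least $n_0$ such that
$$\mathbb P_n\{\|\mathbf B_\perp(\hat P)-\mathbf B_\perp(P)\|_{\mathrm s}>\eta/100\}\le\delta\quad\text{for all }n\ge n_0.$$
The sample complexity at $P$ is $n_k^*(P)\triangleq\limsup_{\delta\to0}n_k(P,\delta)/\ln(1/\delta)$. We write
$$j\triangleq k+1,\qquad \ell\triangleq\ln(1/\eta),\qquad \Phi_k(\eta)\triangleq\min_{i\in\{1,\dots,j\}}i^2\eta^{-1/i}.$$
The function $t^2e^{\ell/t}$ decreases to its minimum at $t=\ell/2$. Hence $\ell^2\le\Phi_k(\eta)\le1/\eta$, and $\Phi_k(\eta)=j^2\eta^{-1/j}$ when $j\le\ell/2$.

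A *mode* of a distribution $Q$ is a pair of unit singular vectors $\mathbf u=f\sqrt{Q_X}$, $\mathbf v=g\sqrt{Q_Y}$ of $\mathbf B(Q)$ with singular value $\sigma>0$. Under $Q$ we have $\mathbb Ef^2=\mathbb Eg^2=1$, $\mathbb E[g|X]=\sigma f$ and $\mathbb E[f|Y]=\sigma g$. Define
$$W\triangleq\frac{fg}{\sigma},\qquad h\triangleq\frac{f^2+g^2}2,\qquad D\triangleq W-h,\qquad \nu\triangleq\mathbb E[D^2].$$
Then
$$\mathbb E[W|X]=f^2,\qquad\mathbb E[W|Y]=g^2,\qquad\mathbb E[D]=0.\tag{1}$$

We write $\|\xi\|_Q=(\mathbb E_Q\xi^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and the constants in $O(\cdot)$ are also absolute. We assume $\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0$. Finally, $\lambda\triangleq\max_{t>0}t/\cosh t=0.6627\ldots$, with the maximum attained at $t_*=1.199\ldots$

## III. The Perturbation Analysis

We begin with the first-order behavior of a singular value, allowing for ties.

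**Lemma 1.** *Let $Q_t=Qe^{t\xi}$, and let $\dot{\mathbf B}$ be the derivative of $\mathbf B(Q_t)$ at $t=0$. Every mode of $Q$ satisfies $\mathbf u^{\mathrm T}\dot{\mathbf B}\mathbf v=\sigma\mathbb E_Q[D\xi]$. If, in addition, $\sigma=\sigma_j(Q)$ and $\limsup_{t\to0}\|\mathbf B_\perp(Q_t)-\mathbf B_\perp(Q_{-t})\|_{\mathrm s}<\sigma$, then*
$$\ln\sigma_j(Q_t)\ge\ln\sigma+t\,\mathbb E_Q[D\xi]+o(t),\qquad t\downarrow0.\tag{2}$$

*Proof.* The first claim follows from
$$\dot{\mathbf B}(x,y)=\mathbf B(x,y)\left(\xi(x,y)-\tfrac12\mathbb E[\xi|x]-\tfrac12\mathbb E[\xi|y]\right).$$

Let $\sigma$ have multiplicity $d$, with paired orthonormal singular bases $\mathbf U,\mathbf V$, and let $\mathbf K$ be the symmetric part of $\mathbf U^{\mathrm T}\dot{\mathbf B}\mathbf V$. By first-order perturbation theory for the symmetric dilation of $\mathbf B$ [7, Ch. II], these singular values become $\sigma+t\mu+o(t)$, where $\mu$ ranges over the eigenvalues of $\mathbf K$. Limit points of the associated singular pairs have the form $(\mathbf U\mathbf w,\mathbf V\mathbf w)$ with $\mathbf K\mathbf w=\mu\mathbf w$.

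Suppose that $q$ of the $d$ modes belong to the small part. If $q=d$, the right derivative of $\sigma_j$ is the largest eigenvalue of $\mathbf K$, which gives (2).

If $q<d$, then along a subsequence $t\downarrow0$,
$$\mathbf B_\perp(Q_t)-\mathbf B_\perp(Q_{-t})\to\sigma\mathbf U(\mathbf\Pi_+-\mathbf\Pi_-)\mathbf V^{\mathrm T}.$$
Here $\mathbf\Pi_+$ and $\mathbf\Pi_-$ project onto spans of eigenvectors for the $q$ smallest and the $q$ largest eigenvalues of $\mathbf K$, respectively. Their distance is less than $1$, so they have equal rank on each eigenspace of $\mathbf K$. The $q$ smallest and $q$ largest eigenvalues thus have equal sums. Hence $\mathbf K$ is scalar, and (2) again follows. □

For a simple singular value, Lemma 1 and the delta method give $\sqrt n(\hat\sigma/\sigma-1)\Rightarrow\mathcal N(0,\nu)$. We therefore call $\nu$ the *relative variance* of the mode. It obeys the following universal inequality, whose proof uses the near-additivity of $t\ln|t|$ familiar from [8].

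**Lemma 2.** *Every mode of every distribution satisfies*
$$\ln(1/\sigma)\le\lambda\sqrt\nu+\ln(1+\sqrt\nu)+1.$$

*Proof.* Let $\psi(t)=t\ln|t|$, with $\psi(0)=0$. By (1) and the convexity of $\psi$ on $[0,\infty)$,
$$\mathbb E\psi(W)=\ln(1/\sigma)+\tfrac12\mathbb E[\psi(f^2)+\psi(g^2)]\ge\ln(1/\sigma)+\mathbb E\psi(h).$$
Integrating $\psi'(t)=1+\ln|t|$ from $D$ to $D+h$ gives
$$\psi(W)-\psi(h)\le\psi(D)+h+h\ln(1+|D|/h),$$
where all terms vanish if $h=0$. Since $\mathbb Eh=1$, Jensen's inequality bounds the mean of the last term by $\ln(1+\mathbb E|D|)\le\ln(1+\sqrt\nu)$.

Substituting $|x|=e^t$ shows that $|\psi(x)|\le\frac\lambda2(1+x^2)$. As $\mathbb ED=0$, for $\nu>0$ we obtain
$$\mathbb E\psi(D)=\sqrt\nu\,\mathbb E\psi(D/\sqrt\nu)\le\lambda\sqrt\nu.$$
For $\nu=0$ we have $\mathbb E\psi(D)=0$. Combining the bounds proves the claim. □

We next introduce the examples. For $0<r\le1/4$, let $P_r$ be the distribution on $\{0,\dots,j\}^2$ with
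$$P_r(i,i)=a\ \ (0\le i\le j),\qquad P_r(i,i-1)=b\ \ (1\le i\le j),\qquad a/b=r,$$
and all other entries zero. Put $s(e)=1$ on diagonal cells and $s(e)=-1$ on subdiagonal cells. Since $1\le(j+1)(a+b)$, summing over the support gives
$$S\triangleq\sum_e\frac1{P_r(e)}\le(j+1)^2\frac{(1+r)^2}r.\tag{3}$$

**Lemma 3.** *We have $(1-r)r^j\le\sigma_j(P_r)\le r^j$ and $\sigma_k(P_r)\ge\frac{1-r}{1+r}$. Suppose further that $\sigma_j(P_r)=\eta$, that $Q=P_r(1+\xi)$, and that*
$$\Delta\triangleq\Big[\sum_e\xi(e)^2+\Big(\sum_es(e)\xi(e)\Big)^2\Big]^{1/2}\le c.$$
*Then $\|\mathbf B_\perp(Q)-\mathbf B_\perp(P_r)\|_{\mathrm F}\le C(\Delta+\eta)\eta$.*

*Proof.* Write $a_i=Q(i,i)$ and $b_i=Q(i,i-1)$, and set
$$\alpha_x=(-1)^x\sqrt{\frac{Q_X(x)}{a_0}}\prod_{i=1}^x\frac{a_{i-1}}{b_i},\qquad
\beta_y=(-1)^y\sqrt{\frac{Q_Y(y)}{a_j}}\prod_{i=y+1}^j\frac{a_i}{b_i},\qquad
\gamma=\sqrt{a_0a_j}\,\frac{\prod_ib_i}{\prod_ia_i}.$$
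Inverting the bidiagonal matrix shows that $\mathbf B(Q)^{-1}(y,x)$ equals $\gamma\beta_y\alpha_x$ for $y\ge x$ and vanishes otherwise. Thus
$$\mathbf B(Q)^{-1}=\gamma\boldsymbol\beta\boldsymbol\alpha^{\mathrm T}-\mathbf H,\qquad
|H(y,x)|=\sqrt{Q_X(x)Q_Y(y)}\,\frac{a_{y+1}\cdots a_{x-1}}{b_{y+1}\cdots b_x}\,\mathbb 1_{y<x}.\tag{4}$$

For $Q=P_r$, we have $\gamma=r^{-j}$ and $\|\boldsymbol\alpha\|^2=\|\boldsymbol\beta\|^2\le1/(1-r)$. The corner entry and the Frobenius norm therefore give $r^{-j}\le\|\mathbf B^{-1}\|_{\mathrm s}\le r^{-j}/(1-r)$. Also $|H(y,x)|\le(1+r)r^{x-y-1}$ for $y<x$, so $\|\mathbf H\|_{\mathrm s}\le\frac{1+r}{1-r}$. This bounds the second singular value of $\mathbf B^{-1}$ and proves the first claims.

For general $Q$ with $\Delta\le1/10$, each ratio of two masses changes by a factor of at most $\frac{1+\Delta}{1-\Delta}\le\frac{11}9$. Hence $|\alpha_x|\le C3^{-x}$, $|\beta_y|\le C3^{y-j}$ and $\|\mathbf H\|_{\mathrm s}\le C$. Summing geometric series shows that $\boldsymbol\alpha$ and $\boldsymbol\beta$ change by $O(\Delta)$. The change in $\ln\gamma$ is
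$$-\sum_es(e)\xi(e)+O\Big(|\xi(0,0)|+|\xi(j,j)|+\sum_e\xi(e)^2\Big)=O(\Delta).$$
So (4) is an $O(1)$ perturbation of a rank-one matrix whose norm has order $1/\eta$. The inequalities of Weyl and Wedin give, up to a common sign of the vectors,
$$\sigma_j(Q)=\frac{1+O(\eta)}{\gamma\|\boldsymbol\alpha\|\|\boldsymbol\beta\|},\qquad
\mathbf u_j=\frac{\boldsymbol\alpha}{\|\boldsymbol\alpha\|}+O(\eta),\qquad
\mathbf v_j=\frac{\boldsymbol\beta}{\|\boldsymbol\beta\|}+O(\eta).\tag{5}$$
Comparing (5) for $Q$ and $P_r$ completes the proof. □

The support of $P_r$ is the path with successive vertices $x=0,\ y=0,\ x=1,\dots,\ y=j$. For any mode of a distribution $Q$ with this support, summing (1) over the vertices before a cell $e$ gives
$$Q(e)W(e)=s(e)\phi(e),\qquad\phi(e)\triangleq\sum_{x\text{ before }e}u(x)^2-\sum_{y\text{ before }e}v(y)^2\in[-1,1].\tag{6}$$

## IV. Main Results

### A. The Lower Bound

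For $A\ge6$, call $P$ *$A$-stable* if
$$\|\mathbf B_\perp(M)-\mathbf B_\perp(P)\|_{\mathrm s}\le\eta/50\tag{7}$$
for every measure $M\ll P$ with $\|M/P-1\|_P\le3/A$. Note that (7) implies $|\sigma_j(M)-\eta|\le\eta/50$. We will show that stability forces $A^2\ge c\,\Phi_k(\eta)$. The first step uses penalized maximization, as in Ekeland's principle [9], to control $W$.

**Lemma 4.** *If $P$ is $A$-stable, there are a distribution $Q$ and a mode of $Q$ with $\sigma=\sigma_j(Q)\in[\eta,2\eta]$ such that*

1) *(7) holds for $M=Q(1+\xi)$ whenever $\xi\ge-1$ and $\|\xi\|_Q\le1/A$;*
2) *$\mathbb E_Q[f^2\mathbb 1_{|f|>A}]\le1/625$, and likewise for $g$;*
3) *$W=W_1+W_2$ with $\|W_1\|_Q\le2A$ and $\mathbb E_Q|W_2|\le1/16$.*

*Proof.* For functions on the support of $P$, let $\|z\|_*=\|z\|_\infty+A\|z\|_P$. If $\|z\|_*\le1/3$, then $\|e^z-1\|_P\le1/(2A)$, so (7) applies to $Pe^z$. Let $z$ maximize
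$$\ln\sigma_j(Pe^z)-0.06\|z\|_*$$
on this ball. Comparison with $z=0$ gives $\sigma_j(Pe^z)\ge\eta$ and $0.06\|z\|_*\le\ln1.02<0.02$. In particular, $z$ is interior.

Let $Q$ be the normalization of $Pe^z$. Then $P/2\le Q\le2P$ and $\|e^z\xi\|_P\le2\|\xi\|_Q$, which proves 1).

Take $(\mathbf u,\mathbf v)$ to be a leading mode of $\mathbf B_\perp(Q)$. Apply 1) with $\xi=0$ and with $\xi=-\mathbb 1_{|f|>A}$, which is admissible by Markov's inequality. The second choice makes the rows with $|f|>A$ vanish. These rows of $\mathbf B_\perp(Q)$ therefore have spectral norm at most $\eta/25$. Multiplying them by $\mathbf v$ gives $\|\mathbf u\mathbb 1_{|f|>A}\|\le1/25$. The same argument applies to columns, proving 2).

By 1), the hypothesis of Lemma 1 holds. Optimality of $z$ then gives, for every $\xi$,
$$\mathbb E_Q[D\xi]\le0.06\|\xi\|_*\le0.06\|\xi\|_\infty+0.09A\|\xi\|_Q.$$
The right side is the support function of the compact convex set
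$$\{D_1+D_2:\ \|D_1\|_Q\le0.09A,\ \mathbb E_Q|D_2|\le0.06\},$$
so $D$ belongs to this set. Let $h_1=\frac12(f^2\mathbb 1_{|f|\le A}+g^2\mathbb 1_{|g|\le A})$. Then $\|h_1\|_Q\le A$ and $\mathbb E_Q|h-h_1|\le1/625$. Taking $W_1=D_1+h_1$ proves 3). □

Fix this $Q$ and this mode, and set
$$\theta_0=48\sigma A,\qquad\theta_1=\frac1{400A}.$$
In the next two lemmas we assume $\theta_0<\theta_1$. Call $x$ *low* if $|f(x)|\le\theta_0$, *high* if $|f(x)|>\theta_1$, and *middle* otherwise. Classify $y$ in the same way using $g$. Divide the middle symbols on each side into $J=\lceil\log_2(\theta_1/\theta_0)\rceil$ *levels*, within which $|f|$ or $|g|$ varies by at most a factor of $2$. Note that $J+2\le2\ell$.

Let $\mathcal R_*$ be the set of cells whose two symbols are both middle. A family of rectangles is *separated* if its row sets are disjoint and its column sets are disjoint.

**Lemma 5.** *There are separated rectangles $\mathcal R_i=\mathcal X_i\times\mathcal Y_i$, $0\le i\le m+1$, with $2\le N\triangleq m+2\le2\ell$, whose masses $p_i=Q(\mathcal R_i)$ satisfy the following.*

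1) *The two end rectangles use no middle symbols. Moreover, $p_0\ge\frac12Q_X(\mathcal X_0)\ge\frac1{4A^2}$ and $p_{m+1}\ge\frac12Q_Y(\mathcal Y_{m+1})\ge\frac1{4A^2}$.*
2) *$A^2\ge cN^2\eta^{-1/N}$.*
3) *$\prod_{i=1}^mp_i\ge\eta^{-1}\big(cN/(A^2\ell^2)\big)^N$.*
4) *If $m\ge1$, then $Q(\mathcal R_*)\ge c/A^2$.*

*Proof.* We first construct the end rectangles. By Lemma 4,
$$\mathbb E_Q[f^2|g|\mathbb 1_{|f|\le A}]=\sigma\mathbb E_Q[|fW|\mathbb 1_{|f|\le A}]\le3\sigma A.$$
Under the probability measure $f^2Q$, the event $\{\theta_1<|f|\le A,\ |g|\le\theta_0\}$ thus fails with probability at most $\theta_1^2+\frac1{625}+\frac1{16}<\frac14$.

Let $\mathcal Y_0$ be the set of low $y$, and let
$$\mathcal X_0=\{x:\theta_1<|f(x)|\le A,\ Q(\mathcal Y_0|x)\ge\tfrac12\}.$$
Then $\mathbb E_Q[f^2\mathbb 1_{\mathcal X_0}]\ge\frac12$, so $Q_X(\mathcal X_0)\ge1/(2A^2)$. Exchanging $X$ and $Y$ gives the other end rectangle and proves 1).

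Now form a network whose vertices are the high class, the low class and the levels on each side. Each cell $e=(x,y)$ with $Q(e)W(e)\ne0$ is an arc carrying flow $Q(e)|W(e)|$. It points from the class of $x$ to the class of $y$ if $W(e)>0$, and in the opposite direction otherwise. By (1), the net outflow of an $X$-class is its $f^2Q$-mass, and the net inflow of a $Y$-class is its $g^2Q$-mass.

Every nonnegative flow is a sum of flows on directed cycles and on simple directed paths from sources to sinks [10, Thm. 3.5]. The path weights here sum to $1$. They define a random simple path $\Gamma$ with
$$\Pr\{e\in\Gamma\}\le Q(e)|W(e)|.$$

With probability at least $1-2\theta_1^2$, this path runs from the high $X$-class to the high $Y$-class. It meets $\mathcal Z=\{|W_2|>|W_1|\}$ with probability at most $2\mathbb E_Q|W_2|\le1/8$. Also $\mathbb E_Q[W^2\mathbb 1_{\mathcal Z^c}]\le16A^2$. For $e\in\mathcal R_*$, let $\mathcal R(e)$ be the product of the two levels containing $e$. By Markov's inequality, each of the following four bounds fails with probability at most $1/8$:
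$$\sum_{e\in\Gamma\setminus\mathcal Z}|W(e)|\le128A^2,\qquad\sum_{e\in\Gamma}\frac1{|W(e)|}\le8,\tag{8}$$
$$\sum_{e\in\Gamma\cap\mathcal R_*}\frac1{|W(e)|\,Q(\mathcal R(e))}\le8J^2,\qquad
\sum_{e\in\Gamma\cap\mathcal R_*}\frac1{|W(e)|}\le8Q(\mathcal R_*).\tag{9}$$
We can therefore fix a path between the high classes that avoids $\mathcal Z$ and satisfies (8)–(9).

This path alternates between $m+1$ positive arcs and $m$ negative arcs. Let $w_1,\dots,w_m$ be the values of $|W|$ on the negative arcs. Since the path is simple, no endpoint of a negative arc is high. None is low either, since that would give $w_i\le\theta_0\theta_1/\sigma<1/8$, contrary to (8). The negative arcs thus lie in separated products of levels, which we take as $\mathcal R_1,\dots,\mathcal R_m$. In particular, $m\le J$.

Each of the $2m$ interior vertices meets one positive and one negative arc. The corresponding factors of $|f|$ or $|g|$ cancel up to a factor of $2$, so
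$$\frac{\prod_{e\in\Gamma,\,W(e)>0}W(e)}{\prod_iw_i}\ge\frac{\theta_1^2}{4^m\sigma}.$$
Applying the arithmetic-geometric mean inequality to both sums in (8) yields
$$\Big(\frac CN\Big)^N\ge\prod_{i=1}^m\frac1{w_i}\ge\frac{\theta_1^2}{4^m\sigma}\Big(\frac{N-1}{128A^2}\Big)^{N-1}\ge\frac1\eta\Big(\frac{cN}{A^2}\Big)^N.\tag{10}$$
This proves 2). The first bound in (9) gives $p_i\ge1/(8J^2w_i)$, which with (10) proves 3). The second bound in (9), with $w_1\le128A^2$, proves 4). □

A short path already gives the desired bound through item 2). A long path supplies many separated rectangles, and the next lemma perturbs their masses to produce a large determinant.

**Lemma 6.** *Consider any $N'\ge j+1$ separated rectangles of positive mass that include the two end rectangles. Then*
$$(2\eta)^{N'-j}\ge(12A\sqrt{N'})^{-N'}\prod\nolimits'\sqrt{p_i},$$
*where $p_i$ are their $Q$-masses and $\prod'$ omits the two end rectangles.*

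*Proof.* Denote the rectangles by $\mathcal X_i\times\mathcal Y_i$, and let $\zeta=1/(2A\sqrt{N'})$. For $\mathbf t\in\{0,1\}^{N'}$, define
$$M_{\mathbf t}=Q\Big(1+\zeta\sum_it_ip_i^{-1/2}\mathbb 1_{\mathcal X_i\times\mathcal Y_i}\Big).$$
Lemma 4 gives $\sigma_j(M_{\mathbf t})\le2\eta$.

Let $\mathbf F_{\mathbf t}$ have entries $M_{\mathbf t}(\mathcal X_i\times\mathcal Y_{i'})$, so that $\mathbf F_{\mathbf t}=\mathbf F_{\mathbf 0}+\operatorname{diag}(t_i\zeta\sqrt{p_i})$. The alternating sum of $\det\mathbf F_{\mathbf t}$ over the cube equals $\pm\prod_i\zeta\sqrt{p_i}$. Hence some $\mathbf t$ satisfies
$$|\det\mathbf F_{\mathbf t}|\ge(\zeta/2)^{N'}\prod_i\sqrt{p_i}.$$

Divide each row and column of $\mathbf F_{\mathbf t}$ by the square root of the marginal $M_{\mathbf t}$-mass of its set. All these masses are at most $2$. By Lemma 5, the row set of the first end rectangle has mass at most $2p_0+\zeta\sqrt{p_0}\le3p_0$. The analogous bound holds for the column set of the other end rectangle. The normalized determinant is therefore at least $(\zeta/6)^{N'}\prod'\sqrt{p_i}$ in absolute value.

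The normalized matrix equals $\mathbf U^{\mathrm T}\mathbf B(M_{\mathbf t})\mathbf V$ for matrices $\mathbf U,\mathbf V$ with orthonormal columns. Its determinant is thus at most $\prod_{i=0}^{N'-1}\sigma_i(M_{\mathbf t})\le(2\eta)^{N'-j}$ in absolute value. □

**Theorem 7.** *Let $P$ be any distribution on finite alphabets with $\sigma_k(P)>\sigma_{k+1}(P)=\eta\in(0,\eta_0]$. There is a distribution $P'\ll P$ with*
$$\chi^2(P'\|P)\le\frac C{\Phi_k(\eta)},\qquad\|\mathbf B_\perp(P')-\mathbf B_\perp(P)\|_{\mathrm s}>\frac\eta{50}.$$
*Consequently, with errors measured in spectral norm:*

1) *For every $n$, an estimator of the small part whose error under $P'$ is at most $\eta/100$ with probability at least $1/2$ has error greater than $\eta/100$ under $P$ with probability at least $\frac14e^{-Cn/\Phi_k(\eta)}$.*
2) *The plug-in estimator satisfies $n_k^*(P)\ge c\,\Phi_k(\eta)$.*

*Proof.* We first show that $A$-stability implies $A^2\ge c_0\Phi_k(\eta)$ for an absolute constant $c_0>0$. If $\theta_0\ge\theta_1$, then $A^2\ge c/\eta\ge c\,\Phi_k(\eta)$. Otherwise, apply Lemma 5. If $N\le j$, its item 2) suffices, so assume $N>j$.

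For $j=1$, apply Lemma 6 to the two end rectangles alone. This gives $\eta\ge cA^{-2}$. For $j=2$, apply it to the end rectangles and $\mathcal R_*$. By item 4) of Lemma 5, this gives $\eta\ge cA^{-4}$. Both bounds are as required.

Now let $j\ge3$. If $\ell/j-\ell/N\le1$, item 2) gives $A^2\ge cj^2e^{\ell/j}$. Otherwise, Lemma 6 for all $N$ rectangles and item 3) give
$$A^2\ge\frac c\ell\,e^\omega,\qquad\omega\triangleq\ell\,\frac{N-j+1/2}N.$$
Since $N\ge j+1$ and $j\ge3$,
$$\omega\ge\frac{3\ell}{2(j+1)}\ge\frac{9\ell}{8j},\qquad\omega\ge j\Big(\frac\ell j-\frac\ell N\Big)>j.$$
Multiplying these bounds gives $\omega\ge\sqrt\ell$. The first one then gives $\omega\ge\ell/j+\sqrt\ell/9$. As $e^{\sqrt\ell/9}\ge c\ell^3$ and $j<N\le2\ell$, we again obtain $A^2\ge cj^2e^{\ell/j}$.

Choose $A^2=c_0\Phi_k(\eta)/2$, which is at least $36$ for small $\eta_0$. Then $P$ is not $A$-stable. Let $M$ violate (7), and let $P'$ be its normalization. The mass of $M$ is at least $1/2$, so $\chi^2(P'\|P)\le36/A^2$.

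For any event $E$, the Cauchy-Schwarz inequality gives the standard two-point bound
$$P'^{\,n}(E)^2\le(1+\chi^2(P'\|P))^n\,P^n(E).\tag{11}$$
Taking $E$ to be the event that the estimate is within $\eta/100$ of $\mathbf B_\perp(P')$ proves 1).

Under $P'$, we have $\mathbf B(\hat P)\to\mathbf B(P')$ almost surely. Every limit point of $\mathbf B_\perp(\hat P)$ is then a small part of $P'$, and so lies farther than $\eta/50$ from $\mathbf B_\perp(P)$. Thus $E=\{\|\mathbf B_\perp(\hat P)-\mathbf B_\perp(P)\|_{\mathrm s}>\eta/100\}$ has $P'^{\,n}(E)\ge1/2$ for all large $n$. Now (11) proves 2). □

### B. Tightness

**Theorem 8.** *Let $\eta\le\eta_0$ and $k+1\le\frac12\ln(1/\eta)$. There is a distribution $P=P_r$ with $k+2$ symbols on each side, $\sigma_k\ge3/5$ and $\sigma_{k+1}=\eta$, such that for all $\epsilon\in[C\eta,1]$ and $\delta\in(0,1)$,*
$$\mathbb P_n\{\|\mathbf B_\perp(\hat P)-\mathbf B_\perp(P)\|_{\mathrm F}>\epsilon\eta\}\le\delta
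\quad\text{if}\quad n\ge\frac{C\,\Phi_k(\eta)}{\epsilon^2}\ln\frac2\delta.$$

*Proof.* By Lemma 3, $\sigma_j(P_r)\to0$ as $r\to0$, while $\sigma_j(P_{1/4})\ge\frac34\,4^{-j}\ge e^{-2j}\ge\eta$. By continuity, some $r\le1/4$ gives $\sigma_j(P_r)=\eta$. Then $\sigma_k\ge3/5$ and $1/r\le\eta^{-1/j}$, so (3) gives $S\le C\Phi_k(\eta)$.

We use Bernstein's inequality in Hilbert space [11]. For i.i.d. centered vectors with norm at most $K$ and second moment at most $V$, the average of $n$ of them has norm at least $t$ with probability at most $2\exp(-nt^2/(2V+2Kt))$.

Map a sample in cell $e$ to the vector $(\mathbb 1_e,s(e))/P(e)$. For $\xi=\hat P/P-1$, the quantity $\Delta$ is the norm of the centered average of these vectors. We may take $V=2S$ and $K=3S$, so
$$\mathbb P_n\{\Delta\ge t\}\le2e^{-nt^2/(10S)},\qquad0<t\le1.\tag{12}$$
The result follows from Lemma 3 with $t=c\epsilon$. □

Combining Theorems 7 and 8, and taking $j=\lfloor\ell/2\rfloor$ for the last assertion, gives the following characterization.

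**Corollary 9.** *For $\eta\le\eta_0$ and $k+1\le\frac12\ln(1/\eta)$,*
$$\inf_{P:\ \sigma_k>\sigma_{k+1}=\eta}n_k^*(P)=\Theta\big((k+1)^2\eta^{-1/(k+1)}\big),$$
*with absolute implied constants. The infimum over $P$ and all $k\ge0$ is $\Theta(\ln^2(1/\eta))$.*

For the relative variance, we can also identify the constant.

**Theorem 10.** *Let $\nu^*(\eta)$ be the infimum of $\nu$ over all distributions on finite alphabets and all their modes with singular value $\eta\le\eta_0$. Then*
$$\ell-\ln\ell-C\le\lambda\sqrt{\nu^*(\eta)}\le\ell+C.$$
*In particular, $\nu^*(\eta)/\ln^2(1/\eta)\to\lambda^{-2}=2.276\ldots$ as $\eta\to0$.*

*Proof.* If $\lambda\sqrt\nu\le\ell$, then $\ln(1+\sqrt\nu)\le\ln\ell+C$. The lower bound therefore follows from Lemma 2.

For the upper bound, take the distribution of Theorem 8 with $j=\lceil\ell/(2t_*)\rceil$. This is admissible because $t_*>1$. By (1), $\mathbb E[Wh]=\frac12\mathbb E[f^4+g^4]\ge\mathbb Eh^2\ge1$. Together with (6), this gives
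$$\nu=\mathbb EW^2-2\mathbb E[Wh]+\mathbb Eh^2\le S-1.\tag{13}$$
Write $r=e^{-2t}$. Since $\eta\le r^j$, we have $t\le t_*$. Hence (3) yields
$$\sqrt S\le2(j+1)\cosh t_*\le\ell/\lambda+4\cosh t_*.\qquad\square$$

## V. Applications

### A. The Noise-to-Signal Criterion

The sufficient sample size in [1, Thm. 5] is $4T_k(P)/\delta$, where
$$T_k(P)\triangleq\frac{\operatorname{tr}(\bar{\mathbf L}\mathbf R\bar{\mathbf L}^{\mathrm T})}{\sum_{i>k}\sigma_i^2}.$$
Here $\bar{\mathbf L}\mathbf R\bar{\mathbf L}^{\mathrm T}$ is the asymptotic covariance of the CDM error, scaled by $\sqrt n$ and restricted on both sides to the complements of the $k$ dominant modes. We can now determine how small this ratio can be.

**Corollary 11.** *As $\eta\to0$, the infimum of $T_k(P)$ over all $k$ and all $P$ with $\sigma_k>\sigma_{k+1}=\eta$ is $(1+o(1))\lambda^{-2}\ln^2(1/\eta)$.*

*Proof.* By Lemma 1, each nonzero small mode contributes a diagonal entry $\sigma_i^2\nu_i$ to the covariance. Thus $T_k(P)\ge\min_i\nu_i$, and Lemma 2 gives the lower bound because $\sigma_i\le\eta$.

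For $P_r$, the complementary spaces are spanned by the small mode $(\mathbf u,\mathbf v)$ and by $\mathbf u_0=\sqrt{P_X}$, $\mathbf v_0=\sqrt{P_Y}$. Differentiate the identity $\mathbf u_0^{\mathrm T}\tilde{\mathbf B}=\mathbf 0$ along $P(1+t\xi)$, where $\mathbb E\xi=0$. This gives
$$\mathbf u_0^{\mathrm T}\dot{\tilde{\mathbf B}}\mathbf v=-\tfrac\eta2\mathbb E[f\xi],\qquad\mathbf u_0^{\mathrm T}\dot{\tilde{\mathbf B}}\mathbf v_0=0.$$
The entry for $(\mathbf u,\mathbf v_0)$ is analogous. Hence $T_k(P_r)=\nu+\frac12$, and the example in Theorem 10 gives the upper bound. □

### B. Whether to Truncate

Following [1], let $p_n$ be the probability that deleting the estimated small modes reduces the Frobenius error.

**Proposition 12.** *For the distribution of Theorem 8 and $\delta\in(0,1)$, we have $p_n\le\delta$*

1) *for $n\ge C\,\Phi_k(\eta)\ln(2/\delta)$, if the matrix to be estimated is $\mathbf B=\mathbf B(P)$;*
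2) *for $n\ge C(k+1)/(\eta\delta)$, if it is the CDM $\tilde{\mathbf B}$.*

*Proof.* By (12) and $\Phi_k(\eta)\le1/\eta$, in both cases $\Delta$ is at most a small absolute constant with probability at least $1-\delta/2$. We work on this event. Let $\hat\sigma\hat{\mathbf u}\hat{\mathbf v}^{\mathrm T}$ be the estimated small mode. For the target $\mathbf T\in\{\mathbf B,\tilde{\mathbf B}\}$, deleting it reduces the squared error by
$$\hat\sigma(\hat\sigma-2\hat{\mathbf u}^{\mathrm T}\mathbf T\hat{\mathbf v}).\tag{14}$$

Put $\rho(e)=\mathbf B(P)(e)/\mathbf B(\hat P)(e)$. Applying (6) to $\hat P$ gives
$$\hat{\mathbf u}^{\mathrm T}\mathbf B\hat{\mathbf v}/\hat\sigma=1+\sum_es(e)\hat\phi(e)(\rho(e)-1).$$
Each $\rho(e)$ depends only on $e$ and its neighboring cells, so $\sum_e(\rho(e)-1)^2=O(\Delta^2)$. The identity $\prod_e\mathbf B(e)^{s(e)}=1/\gamma$ gives $\sum_es(e)\ln\rho(e)=\ln(\hat\gamma/\gamma)=O(\Delta)$. Finally, (5) and the geometric decay of $\boldsymbol\alpha,\boldsymbol\beta$ give
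$$\sum_e|1-\hat\phi(e)|=2\sum_xx\,\hat u(x)^2+2\sum_y(j-y)\,\hat v(y)^2=O(1+j\eta^2)=O(1).$$
Therefore $\hat{\mathbf u}^{\mathrm T}\mathbf B\hat{\mathbf v}=\hat\sigma(1+O(\Delta))$. This makes (14) negative and proves 1).

For the CDM, we must also subtract $\langle\hat{\mathbf u},\sqrt{P_X}\rangle\langle\hat{\mathbf v},\sqrt{P_Y}\rangle$. The vectors $\hat{\mathbf u},\hat{\mathbf v}$ are orthogonal to the square roots of the empirical marginals. The product is therefore at most $\|\sqrt{\hat P}-\sqrt P\|^2\le\chi^2(\hat P\|P)$ in absolute value. This divergence has mean $2j/n$, so it is at most $\eta/10$ with probability at least $1-\delta/2$. Since $\hat\sigma=\eta(1+O(\Delta+\eta))$, (14) is again negative. □

**Remark 13.** *The examples escape the $\eta^{-2}$ law because their noise covariance in the small block shrinks with $\eta$. They rely on zero cells, and the upper bounds are not uniform over distributions with larger support. Proposition 12 gives upper bounds only, and we do not determine the least possible threshold for $p_n$.*

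## VI. A Numerical Example

Take the $13\times13$ distribution with mass $1/145$ on each diagonal cell and $11/145$ on each subdiagonal cell. By Lemma 3, its CDM has eleven singular values of at least $5/6$, and a twelfth singular value $\eta$ between $2.8\times10^{-13}$ and $3.2\times10^{-13}$. By (13), the relative variance of this mode is at most $2043$, whereas $\eta^{-2}$ is about $10^{25}$.
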